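# Entry Deterrence and Two-Sided Bounds for the Competitive Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the competitive facility location problem with nonnegative data, in which the profit from a consumer does not increase along that consumer's order of preference. Beresnev and Mel'nikov bounded the Leader's optimal profit from above by the value of a classical facility location problem. We add one linear constraint per site to their problem and prove a reverse inequality for the resulting bound. The bound never exceeds what the Leader can earn when the Follower's opening costs $g$ are raised to $g+\lambda^*f$, where $f$ is the vector of the Leader's opening costs and $\lambda^*\in[2,4.92]$ is an absolute constant. No upper bound has this property with a smaller positive coefficient. On tree networks the best coefficient equals 1. If $f\le\rho g$ and $4.92\rho<1$, then the optimal profit is at least $1-4.92\rho$ times the bound. Unless the polynomial hierarchy collapses, no bound computable in polynomial time with an NP oracle guarantees a constant ratio above $\max\{1-2\rho,0\}$.

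**Keywords:** *two-level programming, competitive facility location, upper bound, entry deterrence, a priori precision*

## INTRODUCTION

In the competitive facility location problem, a Leader opens some facilities, a Follower answers by opening others, and every consumer goes to the open facility it likes best. Each side pays fixed opening costs and maximizes its own profit. Let $f$ and $g$ be the cost vectors of the Leader and the Follower, and let $\mathrm{OPT}(g)$ be the Leader's optimal profit when the Follower breaks ties against the Leader.

Continuing [2], Beresnev and Mel'nikov [1] proved that $\mathrm{OPT}(g)\le \mathrm{UB}(g)$, where $\mathrm{UB}(g)$ is the value of a classical facility location problem. They assumed that profits do not increase along each consumer's order of preference, and we keep this assumption throughout. In their experiments the bound was about twice the optimum, and they observed that it was too coarse to give a priori estimates for approximate solutions.

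Later work developed branch-and-bound [3] and strengthened the high-point relaxation by cuts [4, 5]. The family of cuts in [4] leads to the exact optimum but is exponentially large. Shi, Prokopyev, and Ralphs [6] derived a hierarchy of bounds for general two-level problems from local optimality of the Follower's decision. The complexity of the problem is studied in [7], and an approximation guarantee for a different model, with budgets and probabilistic choice, is given in [8]. For the model of [1], we know of no published reverse inequality of the kind proved here.

We define a bound $U(g)$ by adding one linear constraint per site to the auxiliary problem of [1]. The main result (Theorem 1) is that
$$\mathrm{OPT}(g)\le U(g)\le\min\{\mathrm{UB}(g),\ \mathrm{OPT}(g+\lambda^*f)\} \tag{1}$$
for arbitrary preferences and arbitrary nonnegative costs. Here $2\le\lambda^*\le4.92$, and on tree networks $\lambda^*$ can be replaced by 1. The ratio $\mathrm{UB}(g)/U(g)$ can be arbitrarily large, and $\mathrm{UB}(g)\le \mathrm{OPT}(g+\lambda f)$ fails in general for every fixed $\lambda$.

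The coefficient in (1) is exactly optimal. For each $0<\lambda<\lambda^*$ there is an instance with $\mathrm{OPT}(g+\lambda f)<\mathrm{OPT}(g)$, so no quantity at all can satisfy (1) with that coefficient (Theorem 2). We identify $\lambda^*$ as the best constant in a combinatorial inequality, but we do not determine its numerical value.

When $f\le\rho g$ and $\lambda^*\rho<1$, we also obtain solutions of the unchanged instance that are within the factor $1-\lambda^*\rho$ of both bounds (Theorem 3). Some restriction on $\rho$ is necessary for such a guarantee unless the polynomial hierarchy collapses (Theorem 4). The restriction excludes the test instances of [1], where $f>g$; inequality (1) covers them.

The validity of the added constraints is a local optimality argument of the kind used in [1, 4, 6]. The new step is the reverse inequality. It rests on sets of facilities that keep a competitor out, a notion studied in location theory by Dobson and Karmarkar [9]. To construct such sets we borrow from the theory of committee elections. Recursive rounding is due to Jiang, Munagala, and Wang [10], and the threshold equilibrium to Song, Nguyen, and Lin [11], who build on [12]. For unweighted committees, the constants $9.82\ldots$ and $4.91\ldots$ appear in [13] and [14]. We adapt this method to site-dependent costs and profits, and compare the cost of a set with the revenue that the set itself earns.

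Section 1 states the problem. Section 2 constructs inexpensive deterring sets. Section 3 proves (1) and its optimality. Section 4 deals with approximate solutions.

## 1. STATEMENT OF THE PROBLEM

Let $I=\{1,\dots,m\}$ be the set of sites and $J=\{1,\dots,n\}$ the set of consumers. Opening site $i$ costs the Leader $f_i\ge0$ and the Follower $g_i\ge0$. Consumer $j$ has a strict linear order $\succ_j$ on $I$ and brings the profit $p_{ij}\ge0$ when served at $i$. The profits are *monotone*: $i\succ_jk$ implies $p_{ij}\ge p_{kj}$. In algorithmic statements the data are rational.

For a vector $w$ and a set $Y$, put $w(Y)=\sum_{i\in Y}w_i$. We write $k\succ_jY$ if $k\succ_ji$ for all $i\in Y$. A maximum over the empty set is zero, and $a^+=\max\{a,0\}$.

We use the set form of the two-level program of [1]. The Leader chooses $X\subset I$, and then the Follower chooses $Z\subset I\setminus X$. Each consumer is served at its best site in $X\cup Z$. The profit $L(X,Z)$ of the Leader is its revenue from the consumers it serves minus $f(X)$. The profit $F(X,Z)$ of the Follower is its revenue minus $g(Z)$.

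Call $Z$ a *response* to $X$ if it maximizes $F(X,\cdot)$ and, among the maximizers, minimizes $L(X,\cdot)$. This is the noncooperative rule of [1]. Then $\mathrm{OPT}(g)$ is the maximum of $L(X,Z)$ over all $X$ and responses $Z$. The notation suppresses $f$, $p$, and the orders.

We speak of a *tree network* if the sites and consumers are vertices of a tree with positive edge lengths, and consumers prefer nearer sites, with ties resolved in favor of the smaller index.

Let us recall the bound of [1]. Put
$$N_{ij}=\{k\mid k\succ_ji\},\qquad J_{ij}=\{s\in J\mid i\succcurlyeq_sk\text{ for all }k\notin N_{ij}\}.$$
Let $h_{ij}=1$ if $\sum_{s\in J_{ij},\,k\succ_si}p_{ks}<g_k$ for every $k\in N_{ij}$, and let $h_{ij}=0$ otherwise. Then
$$\mathrm{UB}(g)=\max_{X\subset I}\Big\{\sum_{j\in J}\max_{i\in X}p_{ij}h_{ij}-f(X)\Big\}.$$

Define the revenue of a set $Y$ without competition and the *load* of a site $k$ against $Y$ by
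$$R(Y)=\sum_{j\in J}\max_{i\in Y}p_{ij},\qquad \ell_k(Y)=\sum_{j\mid k\succ_jY}p_{kj}.$$
Given a vector $\beta\ge0$, call $Y$ *$\beta$-deterring* if $\ell_k(Y)<\beta_k$ for all $k\notin Y$. This property survives enlarging $Y$ or increasing $\beta$. Put
$$D(g)=\max\{R(X)-f(X)\mid X\text{ is }g\text{-deterring}\}.$$
If $X$ is $g$-deterring and $Z\ne\varnothing$, then $F(X,Z)\le\sum_{k\in Z}(\ell_k(X)-g_k)<0$. So the response is empty, and the Leader earns $R(X)-f(X)$. Hence
$$D(g)\le\mathrm{OPT}(g). \tag{2}$$

## 2. INEXPENSIVE DETERRING SETS

Call a consumer $j$ *simple* if $p_{ij}$ equals a *weight* $b_j>0$ on a nonempty initial segment $A_j$ of its order and is zero elsewhere. We call the ordered set $A_j$ its *list*.

A consumer with the order $i_1\succ_j\dots\succ_ji_m$ can be split into simple consumers with the same order, lists $\{i_1,\dots,i_s\}$, and weights $p_{i_sj}-p_{i_{s+1}j}$. Here $p_{i_{m+1}j}=0$, and zero weights are discarded. Splitting changes neither $R$ nor the loads, so in this section all consumers are simple.

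For $y\in\mathbb R_+^m$ put $v_{jk}=\sum_{i\succcurlyeq_jk}y_i$.

**Lemma 1.** *Let $\gamma\in\mathbb R^m$ be positive. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $\varphi(\tau)=0$ for some $\tau>0$. Then there is $y\ge0$ such that*
$$\sum_{j\mid k\in A_j}b_j\varphi(v_{jk})\le\gamma_k\quad(k\in I),\qquad \sum_{k}\gamma_ky_k\le\sum_jb_j\int_0^{y(A_j)}\varphi(s)\,ds .$$

*Proof.* Denote the left side of the first inequality by $a_k(y)$. Consider the continuous self-map of $[0,\tau]^m$ whose $k$th coordinate is the point of $[0,\tau]$ nearest to $y_k+a_k(y)-\gamma_k$. By Brouwer's theorem it has a fixed point $y$.

If $y_k=\tau$, then $a_k(y)=0$ because $v_{jk}\ge y_k$, and the map would decrease $y_k$. Thus $y_k<\tau$. It follows that $a_k(y)\le\gamma_k$, with equality whenever $y_k>0$. Therefore
$$\sum_k\gamma_ky_k=\sum_jb_j\sum_{k\in A_j}y_k\varphi(v_{jk}).$$
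The intervals $[v_{jk}-y_k,v_{jk}]$, $k\in A_j$, tile $[0,y(A_j)]$. Since $\varphi$ is nonincreasing, the inner sum is at most the integral. □

Given $y$ and $t>0$, call $j$ *saturated* if $y(A_j)>t$. In this case let $T_j$ be the shortest initial segment of $A_j$ with $y(T_j)>t$. Otherwise put $T_j=A_j$. We will use the following observation.

(∗) *Suppose that $j$ is unsaturated or $Y\cap T_j\ne\varnothing$. If $k\in A_j$ and $k\succ_jY$, then $v_{jk}\le t$.*

In the first case, $v_{jk}\le y(A_j)\le t$. For a saturated $j$, the site $k$ strictly precedes an element of $T_j$, and the minimality of $T_j$ applies.

**Lemma 2.** *For every positive vector $\beta$ there is a $\beta$-deterring set $Y$ with $\beta(Y)\le4.92\,R(Y)$. A $\beta$-deterring set with $\beta(Y)\le9.84\,R(Y)$ can be found in deterministic polynomial time.*

*Proof.* Put $a=1$ for the first assertion and $a=2$ for the second. Let $c=4.92a$ and $t=2.5$. We use induction on the number of consumers. If there are none, take $Y=\varnothing$.

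First we find $y\ge0$ such that
$$\sum_{j\mid k\in A_j,\ v_{jk}\le t}b_j\le0.7\beta_k\quad(k\in I), \tag{3}$$
$$0.7\sum_k\beta_ky_k\le a\sum_jb_j\min\{y(A_j),\,2.501\}. \tag{4}$$
For $a=1$, apply Lemma 1 with $\gamma=0.7\beta$ and the function $\varphi$ that equals 1 on $[0,2.5]$ and falls linearly to zero at $2.502$.

For $a=2$, apply it with $\gamma=0.7\beta$ and $\varphi(s)=(2-0.4s)^+$. This shows that the system consisting of (4) and
$$\sum_{j\mid k\in A_j}b_j(2-0.4v_{jk})^+\le0.7\beta_k\quad(k\in I)$$
is solvable. Every solution satisfies (3). The left sides of the system are convex and its right sides are concave, all piecewise linear in $y$. So a solution can be found by linear programming.

Form a random set $Y_1$ by including each $k$ independently with probability $\min\{y_k,1\}$. It misses a given set $T$ with probability at most $\exp(-y(T))$. Let $C$ be the set of consumers with $Y_1\cap T_j\ne\varnothing$, and let $H$ be the set of saturated consumers outside $C$. Put
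$$\Psi=c\,b(C)-\tfrac73c\,b(H)-\beta(Y_1).$$
Bound the expectation of $\beta(Y_1)$ by (4), and note that $\exp(-2.5)<0.0821$. The coefficient of $b_j$ in the resulting lower estimate of $\mathbb E\Psi$ is, for a saturated consumer, at least
$$a\Big(4.92\big(1-\tfrac{10}3\cdot0.0821\big)-\frac{2.501}{0.7}\Big)>0 .$$
For an unsaturated consumer with $s=y(A_j)\le2.5$, concavity of $1-\exp(-s)$ shows that it is at least
$$c\,(1-\exp(-s))-\frac{as}{0.7}\ge as\Big(4.92\cdot\frac{0.9179}{2.5}-\frac1{0.7}\Big)\ge0 .$$
Hence we can fix an outcome with $\Psi\ge0$. For this outcome $H\neq J$, since $H=J$ would give $\Psi<0$.

Apply the induction hypothesis to the consumers in $H$ and the vector $0.3\beta$. We obtain a set $Y_2$ that is $0.3\beta$-deterring for these consumers and satisfies $0.3\beta(Y_2)\le cR_H$. Here $R_H\le b(H)$ is the revenue of $Y_2$ from $H$. Put $Y=Y_1\cup Y_2$.

Let $k\notin Y$. By (∗) and (3), the consumers outside $H$ contribute at most $0.7\beta_k$ to $\ell_k(Y)$. Those in $H$ contribute less than $0.3\beta_k$. So $Y$ is $\beta$-deterring. Since $C$ and $H$ are disjoint, $R(Y)\ge b(C)+R_H$, and
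$$cR(Y)-\beta(Y)\ge c\,b(C)+cR_H-\beta(Y_1)-\tfrac{10}3cR_H\ge\Psi\ge0 .$$

Finally, $\Psi$ is an affine combination of the indicators of the events $k\in Y_1$ and $Y_1\cap T_j=\varnothing$. For $a=2$ its conditional expectations can be computed exactly in polynomial time, so we find an outcome with $\Psi\ge0$ by fixing the sites one at a time. There are at most $mn$ rounds, and between rounds $\beta$ is only multiplied by $0.3$. The algorithm is therefore polynomial. □

For trees we use two published facts. A $(0,1)$-matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column. The incidence matrix of any family of balls in a tree with positive edge lengths against any set of its vertices is balanced [15]. If $M$ is balanced, then all vertices of $\{z\ge0\mid Mz\ge\mathbf 1\}$ are $(0,1)$-vectors [16].

**Lemma 3.** *On a tree network, for every positive vector $\beta$ there is a $\beta$-deterring set $Y$ with $\beta(Y)\le R(Y)$.*

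*Proof.* Move each site $i$ to a new leaf attached by an edge of length $i\varepsilon$. For small $\varepsilon>0$ the orders do not change and the distances have no ties. Every initial segment of an order is then the set of sites in a ball.

Fix $\eta\in(0,1)$ and put $t=1$. Apply Lemma 1 with $\gamma=(1-\eta)\beta$ and the function $\varphi$ that equals 1 on $[0,1]$ and falls linearly to zero at $1+2\eta$. With $\beta'=\frac{1-\eta}{1+\eta}\beta$ we obtain
$$\sum_k\beta'_ky_k\le\sum_jb_j\min\{y(A_j),1\}. \tag{5}$$
Consider the linear program of minimizing $\sum_k\beta'_kz_k+\sum_{j\text{ unsaturated}}b_ju_j$ over $z,u\ge0$ subject to
$$z(T_j)\ge1\quad(j\text{ saturated}),\qquad z(A_j)+u_j\ge1\quad(j\text{ unsaturated}).$$
The point $z=y$, $u_j=1-y(A_j)$ is feasible, and by (5) its value is at most $b(J)$. Appending unit columns preserves balancedness, so the program has a $(0,1)$ optimal solution.

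Let $Y$ be the support of $z$ in this solution. Then $Y$ meets $T_j$ for every saturated $j$, and $\beta'(Y)+b(J)-R(Y)\le b(J)$. By (∗) and Lemma 1, $\ell_k(Y)\le(1-\eta)\beta_k$ for all $k\notin Y$. Thus $Y$ is $\beta$-deterring and $\beta'(Y)\le R(Y)$. Some one set $Y$ occurs for arbitrarily small $\eta$, and it is the required set. □

Let $\lambda^*$ be the least number $\lambda$ with the following property:

*for all orders, all monotone profits, and all positive $\beta$, some $\beta$-deterring set $Y$ satisfies $\beta(Y)\le\lambda R(Y)$.*

The least such number exists because each instance has finitely many sets $Y$. Lemma 2 gives $\lambda^*\le4.92$.

The Condorcet cycle gives $\lambda^*\ge2$. Take $N\ge3$ sites indexed modulo $N$, and $N$ consumers of weight 1. Consumer $j$ has the list $(j,j+1,\dots,j-2)$, which omits only $j-1$. Let $\beta_k=N-1$. The site $i-1$ has load $N-1$ against both $\varnothing$ and $\{i\}$. So a deterring set has at least two elements, and $\lambda^*\ge2(N-1)/N$ for every $N$.

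The conclusions of Lemmas 2 and 3, and the defining property of $\lambda^*$, extend to $\beta\ge0$. Replace the zero entries by ones, construct $Y$, and add to it all sites with $\beta_k=0$.

## 3. THE UPPER BOUND AND ITS PRECISION

We return to arbitrary monotone profits. Let $U(g)$ be the optimal value of the problem
$$\max\Big\{-\sum_{i\in I}f_ix_i+\sum_{j\in J}\sum_{i\in I}p_{ij}h_{ij}x_{ij}\Big\}, \tag{6}$$
$$\sum_{i\in I}x_{ij}\le1,\qquad 0\le x_{ij}\le x_i,\qquad x_i\in\{0,1\},\qquad i\in I,\ j\in J, \tag{7}$$
$$\sum_{j\in J}\ \sum_{i\mid k\succ_ji}p_{kj}x_{ij}\le g_k,\qquad k\in I. \tag{8}$$
The problem (6), (7) is the auxiliary problem of [1], with value $\mathrm{UB}(g)$. The constraints (8) say that no site can earn more than its cost to the Follower from the consumers that the Leader keeps.

**Lemma 4.** $\mathrm{OPT}(g)\le U(g)$.

*Proof.* Let $Z$ be a response to $X$, and let $S$ be the set of consumers served by the Leader. Put $x_i=1$ for $i\in X$. Put $x_{ij}=1$ if $j\in S$ is served at $i$ and $p_{ij}>0$. Set all other variables to zero. Then (7) holds.

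For $k\in X\cup Z$ the left side of (8) is zero. For $k\notin X\cup Z$, it is at most
$$\sigma_k=\sum_{s\in S,\ k\succ_sX\cup Z}p_{ks}.$$
By monotonicity, adding $k$ to $Z$ does not reduce the Follower's revenue from any consumer. So it changes $F$ by at least $\sigma_k-g_k$. Hence $\sigma_k\le g_k$, and (8) holds.

It remains to check that $x_{ij}=1$ implies $h_{ij}=1$, which is Lemma 1 of [1]. If $x_{ij}=1$, no site of $N_{ij}$ is open, so all consumers in $J_{ij}$ are served at $i$. Adding any $k\in N_{ij}$ to $Z$ strictly decreases $L$, so the noncooperative rule gives $\sigma_k<g_k$. The sum in the definition of $h_{ij}$ is at most $\sigma_k$. Thus $h_{ij}=1$, and the objective (6) equals $L(X,Z)$. □

For the reverse inequality, we apply Section 2 to the part of the market that a solution of (6)–(8) leaves uncollected. The additional facilities will be paid for out of that part.

**Lemma 5.** *Let $\lambda\ge\lambda^*$, or let $\lambda\ge1$ and the instance be a tree network. For every feasible solution of (6)–(8) with value $V$, there is a $(g+\lambda f)$-deterring set $X'$ with $R(X')-f(X')\ge V$. For rational $\lambda\ge9.84$, such a set can be constructed from the solution in polynomial time.*

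*Proof.* Let $X=\{i\mid x_i=1\}$. Introduce a dummy index $*$ with $p_{*j}=0$ and $x_{*j}=1-\sum_{i\in I}x_{ij}$. Define the residual profits
$$p'_{kj}=\sum_{i\in I\cup\{*\}}x_{ij}\,(p_{kj}-p_{ij})^+ .$$
They are nonnegative and monotone for the same orders. Let $R'$ and $\ell'_k$ be the corresponding revenue and loads.

Apply the results of Section 2 to $p'$ with $\beta=\lambda f$. We obtain a set $Y$, in polynomial time when $\lambda\ge9.84$, such that
$$\ell'_k(Y)<\lambda f_k\quad(k\notin Y),\qquad f(Y)\le R'(Y). \tag{9}$$
Put $X'=X\cup Y$.

Let $k\notin X'$ and $k\succ_jX'$. Every $i\in I$ with $x_{ij}>0$ lies in $X$, so $k\succ_ji$. Therefore
$$p_{kj}=p'_{kj}+\sum_{i\in I}x_{ij}\min\{p_{kj},p_{ij}\}\le p'_{kj}+\sum_{i\mid k\succ_ji}p_{kj}x_{ij}.$$
Summing over these $j$ and using (8) and (9), we get
$$\ell_k(X')\le\ell'_k(Y)+g_k<g_k+\lambda f_k .$$
So $X'$ is $(g+\lambda f)$-deterring.

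Now put $q_j=\max_{k\in Y}p_{kj}$. Then
$$\sum_{i\in I}p_{ij}x_{ij}+\max_{k\in Y}p'_{kj}=\sum_{i\in I\cup\{*\}}x_{ij}\max\{p_{ij},q_j\}\le\max_{i\in X'}p_{ij}.$$
Summing over $j$ and using (9) and $h_{ij}\le1$, we obtain
$$R(X')-f(X')\ge\Big(\sum_{j}\sum_ip_{ij}x_{ij}-f(X)\Big)+\big(R'(Y)-f(Y)\big)\ge V. \qquad\square$$

**Theorem 1.** *For every instance with nonnegative data and monotone profits,*
$$\mathrm{OPT}(g)\le U(g)\le\mathrm{UB}(g),$$
*and for every vector $g'\ge g+\lambda^*f$,*
$$U(g)\le D(g')\le\mathrm{OPT}(g').$$
*Here $2\le\lambda^*\le4.92$. On tree networks the last two inequalities hold for every $g'\ge g+f$.*

*Proof.* The first inequality is Lemma 4, and the second follows by deleting (8). The third follows from Lemma 5 applied to an optimal solution, since increasing the costs preserves deterrence. The fourth is (2). □

In particular, nothing the Leader can earn by tolerating entry exceeds what it can earn by excluding a Follower whose costs are $g+\lambda^*f$. The proofs remain valid if the $x_{ij}$ are required to be binary. Any valid bound that is at most $U(g)$, such as the minimum of $U(g)$ and a bound from [4–6], inherits the guarantee.

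**Example.** Take a tree with a central site $0$ and $n\ge2$ legs. On leg $j$, consumer $j$ is at distance 1 from the center, and a site $j$ lies at distance 2 beyond the consumer. A consumer brings profit 1 at distance at most 2, and zero otherwise. Let $f_j=0$ and $g_j=2$ for $j\ge1$, and let $g_0\ge2$. The Follower never opens a site $j\ge1$. Since $J_{jj}=\{j\}$, we have $h_{jj}=1$ and $\mathrm{UB}(g)=n$.

- If $g_0=2$ and $f_0=n$, then (8) gives $U(g)\le2$. Thus $\mathrm{UB}/U$ is unbounded.
- If $g_0=2$, $f_0=1$, and $n>2+\lambda$, then a Follower with costs $g+\lambda f$ opens the center unless the Leader does. Hence $\mathrm{OPT}(g+\lambda f)\le n-1<\mathrm{UB}(g)$. The bound of [1] therefore satisfies the reverse inequality for no fixed $\lambda\ge0$.

We now show that the coefficient in Theorem 1 cannot be improved by any method.

**Theorem 2.** *For every $\lambda$ with $0<\lambda<\lambda^*$ there is an instance with monotone profits and $\mathrm{OPT}(g+\lambda f)<\mathrm{OPT}(g)$. For $0<\lambda<1$ there is such an instance on a tree network that is a path.*

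*Proof.* By the definition of $\lambda^*$, there are sites $I$, simple consumers of total weight $B$, and a positive vector $\beta$ such that $\beta(Y)>\lambda R(Y)$ for every $\beta$-deterring $Y$. Choose $\eta\in(0,\min_k\beta_k)$ so small that the costs $f_k=(\beta_k-\eta)/\lambda$ satisfy
$$f(Y)>R(Y)\quad\text{for every $\beta$-deterring }Y. \tag{10}$$

Add two sites $o$ and $d$, and append $o$ to the end of every list. For each $k\in I$, add a consumer of weight $W=B+1$ with the list $(k,d)$. With $K=mW+B+1$, put
$$g_k=W+\eta\ \ (k\in I),\qquad g_o=\eta/2,\quad f_o=K(1+1/\lambda),\qquad g_d=K,\quad f_d=0 .$$

Let the Follower have costs $g$, and let $X=\{d\}$. Opening $o$ alone earns the Follower $B-\eta/2$. Any set meeting $I$ earns it at most $B-\eta$. So the response avoids $I$, and $\mathrm{OPT}(g)\ge mW$.

Now let the Follower have costs $g+\lambda f$. A site $k\in I$ costs it $W+\beta_k$, while $o$ and $d$ cost more than the whole market is worth. Suppose that some $X$ earns the Leader at least $mW$. Then $o\notin X$. Moreover, the Leader collects $W$ from each new consumer, since otherwise its revenue is at most $(m-1)W+B<mW$. Hence the response is empty.

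The set $Y=X\cap I$ must be $\beta$-deterring. Indeed, if $k\in I\setminus Y$ had $\ell_k(Y)\ge\beta_k$ in the original instance, then opening $k$ would give the Follower a nonnegative profit and take $W$ from the Leader. This contradicts the noncooperative rule. By (10), the Leader earns at most $mW+R(Y)-f(Y)<mW$, a contradiction.

For $\lambda<1$, start from one site $k$ and one consumer $j$ with $b_j=\beta_k=1$. Let $j'$ be the added consumer. The resulting instance is realized on the path $o,j,k,j',d$ with edge lengths $2,1,1,2$. □

Thus, for $\lambda>0$, some quantity lies between $\mathrm{OPT}(g)$ and $\mathrm{OPT}(g+\lambda f)$ on all instances if and only if $U(g)$ does. The same is true within the class of tree networks.

## 4. APPROXIMATE SOLUTIONS WITH GUARANTEED PRECISION

A best $g$-deterring set is found from one single-level problem. After scaling the data to integers, it suffices to maximize $\sum_{j}\sum_ip_{ij}x_{ij}-\sum_if_ix_i$ subject to (7) and
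$$\sum_{j\in J}p_{kj}\Big(1-\sum_{i\succcurlyeq_jk}x_{ij}\Big)\le g_k-1+x_k,\qquad k\in I .$$
Indeed, the left side is at least $\ell_k(X)$, with equality when each consumer is assigned to its best site in $X$. If the Leader has a sufficient cost advantage, this set is a provably good solution of the original instance.

**Theorem 3.** *Let $\lambda=\lambda^*$, or $\lambda=1$ for a tree network. If the profits are monotone, $f\le\rho g$, and $\lambda\rho\le1$, then $D(g)\ge\mathrm{OPT}(g-\lambda f)$ and*
$$(1-\lambda\rho)\,\mathrm{UB}(g)\le D(g)\le\mathrm{OPT}(g)\le U(g)\le\mathrm{UB}(g).$$
*If $9.84\rho\le1$, then an optimal solution of (6), (7) can be transformed in polynomial time into a set that earns the Leader at least $(1-9.84\rho)\,\mathrm{UB}(g)$.*

*Proof.* The first assertion is Theorem 1 applied to the nonnegative vector $g-\lambda f$. In the displayed chain, only the leftmost inequality is new.

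Let $X^*$ attain $\mathrm{UB}(g)$, so that $R(X^*)-f(X^*)\ge\mathrm{UB}(g)$. Take a $g$-deterring set $Y$ with $g(Y)\le\lambda R(Y)$. Then $f(Y)\le\lambda\rho R(Y)$.

If $R(Y)\ge\mathrm{UB}(g)$, the set $Y$ earns at least $(1-\lambda\rho)R(Y)\ge(1-\lambda\rho)\mathrm{UB}(g)$. Otherwise the $g$-deterring set $X^*\cup Y$ earns at least
$$R(X^*)-f(X^*)-f(Y)\ge(1-\lambda\rho)\,\mathrm{UB}(g).$$
The last assertion follows in the same way from the algorithmic part of Lemma 2. □

On trees the factor $1-\rho$ is attained. In the example of Section 3, take $g_0=n$ and $f_0=\rho n$ with $\rho\le1$. Then $U(g)=\mathrm{UB}(g)=n$ and $\mathrm{OPT}(g)=(1-\rho)n$.

For general preferences, the relative loss in Theorem 3 has the right order among all bounds computable by polynomially many calls to an integer programming solver.

**Theorem 4.** *Fix rational $\rho,\varepsilon>0$. Suppose that a polynomial-time algorithm with an NP oracle computes, for every instance with monotone profits and $f\le\rho g$, a number $V$ with*
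$$\big((1-2\rho)^++\varepsilon\big)V\le\mathrm{OPT}(g)\le V .$$
*Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Given a formula $\Phi(u,v)$ in conjunctive normal form, it is $\Sigma_2^p$-complete to decide whether some assignment of $u$ makes $\Phi$ unsatisfiable in $v$ [17]. We may assume that every clause contains a $v$-literal: replace an offending clause $C$ by $C\vee v'$ and $C\vee\neg v'$ with a new variable $v'$. Let $q\ge1$ be the number of $v$-variables. Fix an integer $N\ge3$ with $N>2/\varepsilon$.

The sites are of three kinds:

- *large* sites $1,\dots,N$, indexed modulo $N$;
- *small* sites, namely the $2q$ $v$-literals and a site $o$;
- *reserved* sites, namely the $u$-literals and a site $d$.

All consumers are simple. The *minor* consumers have weight $q+1$ and the following lists:

- $(i-1,i,o)$ for each large site $i$;
- $(1,l)$ for each $v$-literal $l$;
- $(v_s,\neg v_s)$ for each variable $v_s$;
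- $(u_s,\neg u_s,1)$ for each variable $u_s$;
- for each clause, its $u$-literals followed by its $v$-literals.

Let $T$ be their total weight and put $W=T+1$. There are also $N$ *major* consumers of weight $W$, with the lists $(j,j+1,\dots,j-2,d)$ for $j=1,\dots,N$.

A large site costs the Follower $G=(N-1)W+q-\frac12$, and a small site costs it 1. On these sites $f=\rho g$. A reserved site is free for the Leader and costs the Follower $NW+T+1$.

Every response $Z$ has the following properties. It contains no reserved site. A large site in $Z$ serves $N-1$ major consumers, since $(N-2)W+T<G$; hence $Z$ has at most one large site. Finally, as $q+1>1$, the Follower collects the weight of every minor consumer that it could win by adding one small site.

*Suppose that an assignment $\alpha$ of $u$ makes $\Phi$ unsatisfiable.* Let $X$ consist of $d$ and the literals true under $\alpha$. Assume that a response $Z$ contains a large site $i$. Some list of the first type omits $i$, so $o\in Z$. The $v$-literals in $Z$ meet every pair $\{v_s,\neg v_s\}$ and every clause not satisfied by $\alpha$. There are therefore at least $q+1$ of them.

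Replace $i$ by the at most $q-1$ missing $v$-literals. The Follower keeps all its minor consumers, loses $(N-1)W$, and saves at least $G-q+1=(N-1)W+\frac12$. This contradicts optimality. So the Leader keeps all major consumers, and $\mathrm{OPT}(g)\ge NW$.

*Suppose that $\Phi$ is satisfiable for every assignment of $u$.* If $X$ contains two large sites, then the Leader earns at most $NW+T-2\rho(N-1)W$. We claim that for any other $X$, the response $Z$ contains a large site, so that the Leader earns at most $W+T$. Assume that $Z$ contains none. There are three cases.

1. The set $X$ contains exactly one large site $i$. Adding $i-1$ to $Z$ wins $N-1$ major consumers and the consumer $(i-1,i,o)$. The gain is at least $(N-1)W+q+1-G>0$.

2. The set $X$ contains no large site, and it contains a small site or omits both literals of some $u_s$. Adding site 1 wins $N-1$ major consumers and one new minor consumer, with the list $(1,2,o)$, $(1,l)$, or $(u_s,\neg u_s,1)$. The gain is again positive.

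3. In the remaining case, $X$ consists of reserved sites and contains the true literals of some assignment $\alpha$. The consumers $(1,l)$ force all $v$-literals into $Z$. Take an assignment of $v$ satisfying $\Phi(\alpha,v)$, and replace its $q$ false literals by site 1. The Follower keeps all its minor consumers and wins $N-1$ major ones. Its costs rise by only $G-q=(N-1)W-\frac12$.

Each case contradicts the optimality of $Z$, which proves the claim. Since $T<W$,
$$\mathrm{OPT}(g)\le\max\{NW+T-2\rho(N-1)W,\ W+T\}\le\Big((1-2\rho)^++\frac2N\Big)NW .$$

Thus $V\ge NW$ in the first situation and $V<NW$ in the second. The algorithm decides a $\Sigma_2^p$-complete problem. □

For $\rho\ge1/2$, Theorem 4 excludes every constant ratio unless the polynomial hierarchy collapses, whereas Theorem 1 holds for all costs. Two questions remain open here: the value of $\lambda^*$ in $[2,4.92]$, and the best attainable ratio between $(1-\lambda^*\rho)^+$ and $(1-2\rho)^+$.
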